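\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Query Time Bound of Norm-Ranging LSH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan et al.\ proposed {\sc norm-ranging lsh} for maximum inner product search (MIPS) and showed that its query time bound is lower than that of {\sc simple-lsh}. Their theorem depends on the fact that a smaller normalization factor gives a smaller exponent $\rho$. This fact was first observed in a plot and later established by differentiating $\rho$. We give a short and complete proof of the theorem that needs no differentiation. The idea is to work with $1-\rho$, a fraction whose numerator and denominator move in opposite directions. Once this is seen, the time bound takes one line. The argument does not depend on the particular form of sign random projection and extends to other hash functions based on Gaussian projection.
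\end{abstract}

\section{Introduction}

In maximum inner product search (MIPS), we preprocess a set $\mathcal S\subset\mathbb R^d$ of $n$ items so that, for a query $q$, we can quickly find an item $x$ for which $q^\top x$ is largest or nearly so. A typical use is recommendation, where $q$ represents a user and the items represent products.

\citet{sl14} obtained sub-linear query time for approximate MIPS by reducing it to Euclidean near neighbor search and applying locality sensitive hashing (LSH). \citet{ns15} replaced their reduction by a parameter-free one. The resulting algorithm, {\sc simple-lsh}, divides all items by the largest 2-norm and answers a query in time $\mathcal O(n^\rho\log n)$.

\citet{yan18a} noticed that a few long items can make $\rho$ large. Their {\sc norm-ranging lsh} ({\sc range-lsh}) groups the items by 2-norm and normalizes each group separately. Their main theorem gives conditions under which this lowers the query time bound. Its proof bounds the total cost by three terms and compares each with $n^\rho\log n$. It also uses, on the evidence of a plot, that $\rho$ strictly increases with the normalization factor. \citet{yan18b} repeat the three-term estimate and supply the missing step as their Lemma~1. According to their main text, they prove it by showing that the derivative of $\rho$ is positive, with the calculation deferred to supplementary material, which we have not consulted.

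We prove the whole theorem, including this step, in three short paragraphs. We work with $1-\rho$, the exponent of the speedup over linear scan. Its monotonicity can be checked separately on its numerator and denominator, so neither $\rho$ nor the collision probability has to be differentiated. The upper bound on the number of groups then says that the groups of smaller norm have a larger speedup than {\sc simple-lsh}.

The correctness argument, and the separation of the groups that attain the largest norm from the rest, are those of \citet{yan18a}. Identity~\eqref{eq:cheb} below is the classical one behind Chebyshev's sum inequality \citep[Section~2.17]{hlp52}. The idea of exploiting a non-negative expansion of a collision probability comes from \citet{owz14}, who used the resulting log-convexity to prove lower bounds for LSH on the Hamming cube.

\section{Locality Sensitive Hashing for MIPS}

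Queries have unit 2-norm and logarithms are to base 2. Fix $S_0>0$ and $c,\delta\in(0,1)$. An algorithm solves \emph{$c$-approximate MIPS} if, whenever some item has $q^\top x\ge S_0$, it returns an item with $q^\top x\ge cS_0$ with probability at least $1-\delta$. A hash evaluation or an inner product costs one unit of time.

\subsection{Locality Sensitive Hashing}

\begin{definition}
A random function $h$ on unit vectors is $(s,cs,p_1,p_2)$-sensitive if $\mathbb P[h(y)=h(z)]$ is at least $p_1$ when $y^\top z\ge s$, and at most $p_2$ when $y^\top z\le cs$.
\end{definition}

We use the standard guarantee that underlies both algorithms \citep{im98,him12}. Let $0<p_2<p_1\le1$. A sensitive function gives an index for $c$-approximate search with threshold $s$ among $N\ge2$ unit vectors, with query time
\begin{equation}\label{eq:lsh}
\mathcal O_\delta\left(\frac{N^{\rho}}{p_1}\left\lceil\frac{\log N}{\log(1/p_2)}\right\rceil\right),
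\qquad \rho=\frac{\log p_1}{\log p_2}.
\end{equation}

\subsection{SIMPLE-LSH}\label{sec:simple}

Suppose that $N$ items have 2-norm at most $V$, where $V\ge S_0$. {\sc simple-lsh} maps an item $x$ to $[x/V;\sqrt{1-\|x/V\|^2}]$ and the query to $[q;0]$. These are unit vectors with inner product $q^\top x/V$. It hashes them by the sign of a Gaussian projection, under which unit vectors with inner product $s\in[-1,1]$ collide with probability \citep{gw95}
\begin{equation}\label{eq:p}
p(s)=\frac12+\frac{\arcsin s}{\pi}=\sum_{k\ge0}a_ks^k,\qquad a_k\ge0.
\end{equation}
The expansion is the usual series $\arcsin s=s+\frac16s^3+\frac3{40}s^5+\cdots$, which converges absolutely on $[-1,1]$. Since $p$ is strictly increasing, the exponent in~\eqref{eq:lsh} is $G(c,S_0/V)$, where
\[
G(c,s)=\frac{\log p(s)}{\log p(cs)}\in[0,1)\qquad(0<s\le1).
\]
Here $p_1\ge1/2$ and $p_2\le p(c)<1$. The query time is therefore $\mathcal O(N^{G(c,S_0/V)}\log N)$, with a constant that depends only on $c$ and $\delta$. On the whole dataset, with $U=\max_{x\in\mathcal S}\|x\|$, the bound is $n^\rho\log n$, where from now on $\rho=G(c,S_0/U)$.

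\section{Norm-Ranging LSH}

We recall the algorithm and its cost, and then prove the theorem.

\subsection{The Algorithm}

To build the index, {\sc range-lsh} sorts the items by 2-norm and cuts the list into $m=n^\alpha$ sub-datasets $\mathcal S_1,\dots,\mathcal S_m$, each of size $N=n^{1-\alpha}$.\footnote{Like \citet{yan18a}, we treat $m$ and $N$ as integers. Rounding changes the bounds by a factor $1+o(1)$.} It indexes $\mathcal S_j$ by {\sc simple-lsh} with normalization factor $U_j=\max_{x\in\mathcal S_j}\|x\|$, which gives the exponent $\rho_j=G(c,S_0/U_j)$. To process a query, it searches the indexes and returns the best of their answers.

If $U_j<S_0$, then $G(c,S_0/U_j)$ is undefined, but no item of $\mathcal S_j$ can reach the threshold $S_0$. Such a sub-dataset is skipped, and we set $\rho_j=0$. The constant in Section~\ref{sec:simple} is the same for every $j$, so the query time is $\mathcal O(f(n))$ with
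\begin{equation}\label{eq:f}
f(n)=\sum_{j=1}^m\bigl(1+N^{\rho_j}\log N\bigr).
\end{equation}
The ones pay for selecting the best answer. This is the bound that \citet{yan18a} compare with $n^\rho\log n$.

\subsection{Query Time Complexity}

The following is their Theorem~1, with the saving made explicit.

\begin{theorem}\label{thm:main}
Let $\rho^\star=\max_{\rho_j<\rho}\rho_j$. Suppose that at most $n^\beta$ of the $m=n^\alpha$ sub-datasets have $U_j=U$, and that
\[
0<\alpha<\min\Bigl\{\rho,\frac{\rho-\rho^\star}{1-\rho^\star}\Bigr\},\qquad 0<\beta<\alpha\rho .
\]
Then {\sc range-lsh} solves $c$-approximate MIPS, and
\[
f(n)\le2n^{\rho-\varepsilon}\log n,\qquad
\varepsilon=\min\bigl\{\alpha\rho-\beta,\ (1-\alpha)(1-\rho^\star)-(1-\rho)\bigr\}>0.
\]
In particular, for fixed $\alpha,\beta,\rho,\rho^\star$, the query time bound of {\sc range-lsh} is $o(n^\rho\log n)$, and so is lower than that of {\sc simple-lsh} for all sufficiently large $n$.
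\end{theorem}

\begin{proof}
An item with $q^\top x\ge S_0$ lies in a sub-dataset that is not skipped. With probability at least $1-\delta$, that sub-dataset returns an item with inner product at least $cS_0$, and the final answer is no worse. This proves correctness.

Next we show that $U_j<U$ implies $\rho_j<\rho$, and hence $\rho_j\le\rho^\star$. For a skipped sub-dataset, $\rho_j=0<\rho$. Otherwise put $u=S_0/U$ and $v=S_0/U_j$, so that $0<u<v\le1$. Expanding by~\eqref{eq:p} and pairing the term $(k,l)$ with the term $(l,k)$ gives
\begin{equation}\label{eq:cheb}
p(v)p(cu)-p(u)p(cv)=\sum_{k<l}a_ka_l\,(c^k-c^l)(u^kv^l-u^lv^k)\ge0,
\end{equation}
since every factor is non-negative. Thus $p(v)/p(cv)\ge p(u)/p(cu)>1$. Also $p(cu)<p(cv)<1$, so
\begin{equation}\label{eq:mono}
1-\rho_j=\frac{\log\bigl(p(v)/p(cv)\bigr)}{\log\bigl(1/p(cv)\bigr)}
>\frac{\log\bigl(p(u)/p(cu)\bigr)}{\log\bigl(1/p(cu)\bigr)}=1-\rho .
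\end{equation}

Finally, the condition $\alpha<(\rho-\rho^\star)/(1-\rho^\star)$ rearranges to $(1-\alpha)(1-\rho^\star)>1-\rho$, so $\varepsilon>0$. As $N^{\rho_j}\ge1$ and $1+\log N\le\log n$, we get
\begin{equation}\label{eq:count}
\frac{f(n)}{\log n}\le\sum_{j=1}^mN^{\rho_j}\le n^\beta N^\rho+mN^{\rho^\star}
=n^{\rho-(\alpha\rho-\beta)}+n^{1-(1-\alpha)(1-\rho^\star)}\le2n^{\rho-\varepsilon}.\qedhere
\end{equation}
\end{proof}

The selection cost needs no term of its own in~\eqref{eq:count}, and the hypothesis $\alpha<\rho$ can be dropped because $(\rho-\rho^\star)/(1-\rho^\star)\le\rho$. The exponent $\rho-\varepsilon$ cannot be improved for $f$. If $n^\beta$ sub-datasets have exponent $\rho$ and all the others have exponent $\rho^\star$, then $f(n)=\Theta(n^{\rho-\varepsilon}\log n)$.

The original proof treats $\rho^\star$ as a constant, although it depends on the dataset. The comparison remains true if $\rho^\star$ varies with $n$, even when $\varepsilon$ tends to zero. Keeping the factor $1+\log N$ in~\eqref{eq:count} gives
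\[
\frac{f(n)}{n^\rho\log n}\le\Bigl(1-\alpha+\frac1{\log n}\Bigr)\bigl(1+n^{\beta-\alpha\rho}\bigr).
\]
The right side does not involve $\rho^\star$ and tends to $1-\alpha<1$.

\section{Extension to Other Hash Functions}

Inequality~\eqref{eq:mono} uses only that $p$ is a non-constant power series with non-negative coefficients and $p(1)=1$. This holds for every hash function $h(z)=\phi(Az)$, where $A$ has independent standard normal entries and $\phi$ is measurable, takes finitely many values, and is not almost everywhere constant.

To see this, note that $A$ maps two unit vectors with inner product $s$ to standard Gaussian vectors $X,Y$ with correlation $s$. Every square-integrable function $g$ satisfies $\mathbb E[g(X)g(Y)]=\sum_kW_k(g)s^k$, where $W_k(g)\ge0$ is the squared norm of the degree-$k$ part of its Hermite expansion \citep[Section~11.2]{od14}. Summing over the indicator functions of the buckets of $\phi$ gives $p(s)=\sum_ka_ks^k$ with
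\[
a_k\ge0,\qquad \sum_ka_k=1,\qquad a_0=\sum_b\mathbb P[\phi(X)=b]^2\in(0,1).
\]
Hence $p$ is positive and strictly increasing on $[0,1]$, and \eqref{eq:cheb} and \eqref{eq:mono} apply unchanged. For example, they apply to the exact ratio $\log p(s)/\log p(cs)$ of cross-polytope hashing \citep{ailrs15}, for which \citet{yan18b} use an approximate formula.

Suppose in addition that $p(s)\le p(0)$ for $s<0$. Then $h$ is $(s,cs,p(s),p(cs))$-sensitive for every $s\in(0,1]$, with $p_1\ge a_0$ and $p_2\le p(c)<1$. The constant in the query time is again uniform over the sub-datasets, so Theorem~\ref{thm:main} holds for $h$, with $G$ defined from its collision probability.

\section{Conclusions}

We gave a complete proof that {\sc range-lsh} has a lower query time bound than {\sc simple-lsh} under the original hypotheses. Reducing the normalization factor raises $p_2$ and does not lower $p_1/p_2$, so it raises $1-\rho$. Adding the costs of the sub-datasets then gives the theorem. The first step needs only a collision probability with non-negative Taylor coefficients, which is why it carries over to other hash functions.

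\end{document}
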